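\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Geff}{\Gamma_{\mathrm{eff}}}

\begin{document}

\title{A Last-Round Proof of the Effective-Corruption Regret Bound for Cooperative Multi-Objective Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the main theorem of Shi (arXiv:2601.11924) on cooperative bandits with corrupted vector rewards. For $N$ agents, $K$ arms, $T$ rounds and a monotone $L$-Lipschitz scalarization, it asserts team regret $O(L\sqrt{KNT\ell}+L\Geff\log(1+NT))$, where $\Geff$ is the effective corruption and $\ell$ is a logarithmic confidence term. We give a short, self-contained proof that inspects only the last round in which each arm is played. Under the sample counting assumed in the original proof, it yields the theorem with constant $3$ and without the factor $\log(1+NT)$. Without that assumption the original statement is false, and we give counterexamples. In general, our argument yields $L(\sqrt{2qKNT\ell}+2q\Geff+KN)$, where $q=1$ if samples or statistics are shared and $q=N$ if only recommendations are shared. Capped at $LNT$, this is the protocol's worst-case regret to within a factor of $7$. The proof therefore recovers the original inequality in every parameter regime in which that inequality is true.
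\end{abstract}

\section{Introduction}\label{sec:intro}

Upper confidence bound (UCB) rules for stochastic bandits play the arm with the largest plausible mean~\cite{auer2002}. They extend naturally to teams of agents that face the same arms and exchange what they observe~\cite{martinez2019,madhushani2021}.

When an adversary can alter the feedback, the usual confidence radii are too narrow. If the total corruption is at most a known $C$, Lykouris \emph{et al.}~\cite[Thm.~1]{lykouris2018} restore validity by adding $C/m$ to the radius of an arm with $m$ samples. Other algorithms handle an unknown budget, for one agent~\cite{lykouris2018,gupta2019} and for teams~\cite{liu2021,ghaffari2024}. Shi~\cite{shi2026} applies enlarged radii to a team with $d$-dimensional rewards under three sharing models, (S1)--(S3). The main theorem there~\cite[Thm.~1]{shi2026} asserts that, for a universal constant $c$, with probability at least $1-\delta$,
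\begin{equation}\label{eq:shi}
\Reg(T)\le cL\Big(\sqrt{KNT\ell}+\Geff\log(1+NT)\Big),
\end{equation}
where $\ell\triangleq\log(2dKNT/\delta)$.

The only earlier argument for \eqref{eq:shi} that we know is the one in~\cite{shi2026}. After a concentration lemma and a lemma on upper-closed sets, it adds up the radii of all $NT$ pulls and estimates the series $\sum r^{-1/2}$ and $\sum r^{-1}$. In doing so it assumes that the sample counts behind the team's successive pulls of an arm grow as $1,2,3,\dots$~\cite[App.~D, Steps~3--4]{shi2026}. Counts grow in this way when each observation is shared before the next pull. They need not do so when agents move simultaneously or keep their data private. This raises two questions:
\begin{enumerate}
\item \emph{Simplicity:} can the summation over pulls be avoided?
\item \emph{Validity:} for which parameters does \eqref{eq:shi} hold?
\end{enumerate}

We answer both.
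\begin{itemize}
\item \textbf{One inequality per arm and data set.} An arm has the same gap at every pull, so its last selection bounds the cost of all earlier ones. The resulting proof (Theorem~\ref{thm:main}) is contained in Appendix~\ref{app:main}. It uses no series and no outside result beyond the Hoeffding and Cauchy--Schwarz inequalities.
\item \textbf{A stronger conclusion.} Under the counting assumption of~\cite{shi2026}, we obtain \eqref{eq:shi} for all $K,N,T$, with $c=3$ and with $\Geff$ in place of $\Geff\log(1+NT)$. The same holds for simultaneous play under (S1) and (S2) once $T\ell\ge KN$ (Corollary~\ref{cor:shi}).
\item \textbf{The exact range of validity.} We do not prove \eqref{eq:shi} without restriction, because it is false (Theorem~\ref{thm:false}). A matching lower bound shows that Theorem~\ref{thm:main} covers every parameter regime in which it is true (Theorem~\ref{thm:lower} and Corollary~\ref{cor:all}).
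\end{itemize}

The ingredients are classical. Reward tapes and the last-round argument come from the textbook analysis of a single uncorrupted learner~\cite[Ch.~1]{slivkins2019}, which builds on~\cite{auer2002}. Our optimism step is a condensed form of the one in~\cite[App.~D, Steps~1--2]{shi2026}. Grouping agents that share data, additive start-up costs, and the $N$-fold cost of learning in isolation are all familiar from uncorrupted cooperative bandits~\cite{martinez2019,madhushani2021}. What we add is that the last-round argument shortens, corrects and sharpens the effective-corruption theorem.

\section{Problem Formulation}\label{sec:problem}

\emph{Notation:} We write $[K]\triangleq\{1,\dots,K\}$, $\|\cdot\|$ for the maximum norm, $\preceq$ for the coordinate-wise order, $\one$ for the all-ones vector, and $\Pi$ for coordinate-wise clipping to $[0,1]^d$. Logarithms are natural. The model is that of~\cite{shi2026}.

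\subsection{Rewards, Verification and Corruption}

Arm $k\in[K]$ has a reward law $\cD_k$ on $[0,1]^d$ with mean $\mu_k$. In round $t\in[T]$, each agent $n\in[N]$ picks an arm $k_{n,t}$ using information from earlier rounds. Given the past and these choices, the clean rewards $R_{n,t}\sim\cD_{k_{n,t}}$ are independent. Agent $n$ sees
\[
X_{n,t}\triangleq\Pi(R_{n,t}+C_{n,t}),
\]
where an adaptive adversary picks $C_{n,t}\in\mathbb{R}^d$ with $\sum_{n,t}\|C_{n,t}\|\le\Gamma$. Up to $\nu$ pulls may be marked as verified before their rewards are drawn. As in~\cite[App.~B]{shi2026}, they count as ordinary samples with $C_{n,t}=0$.\footnote{If verified samples are instead kept out of the estimators, apply Appendix~\ref{app:main} to the unverified pulls and add $L\nu$ to the bound.}

\subsection{Scalarization and Team Regret}

The scalarization $\phi:[0,1]^d\to\mathbb{R}$ is nondecreasing for $\preceq$ and $L$-Lipschitz for $\|\cdot\|$. Put $\theta_k\triangleq\phi(\mu_k)$, let $k^*$ maximize $\theta_k$, and put $\Delta_k\triangleq\theta_{k^*}-\theta_k$. The team regret is
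\[
\Reg(T)\triangleq\sum\nolimits_{t=1}^T\sum\nolimits_{n=1}^N\Delta_{k_{n,t}}.
\]
Since $\Delta_k\le L$, we always have $\Reg(T)\le LNT$.

\subsection{Sharing Models and Pools}

Fix a partition of the agents into \emph{pools} $P_1,\dots,P_q$. Let $m_{j,k}(t)$ be the number of pulls of arm $k$ by pool $j$ in rounds $1,\dots,t$. Let $\widehat\mu_{j,k}(t)$ be the average of the corresponding observations, or $0$ if there are none. Every agent acts on the averages of its own pool. The three models of~\cite{shi2026} have this form. Their \emph{multiplicity} $\rho$ is the number of estimators that store each sample.
\begin{itemize}
\item \emph{(S1) Raw-sample sharing:} all agents keep their own, identical, averages of all observations. Thus $q=1$ and $\rho=N$.
\item \emph{(S2) Sufficient-statistic sharing:} the agents use one set of global sums and counts. Thus $q=1$ and $\rho=1$.
\item \emph{(S3) Recommendation-only sharing:} no rewards are sent, and each agent averages its own observations. Thus $q=N$ and $\rho=1$.
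\end{itemize}

\section{Main Results}\label{sec:main}

We first state the protocol and the upper bound. The lower bounds that follow are not used in its proof.

\subsection{Effective Corruption and the Index Rule}

\begin{definition}[Effective corruption~\cite{shi2026}]
Let $\Gamma_{j,k}$ be the sum of $\|C_{n,t}\|$ over all pulls of arm $k$ by pool $j$. Set $\Gamma_{\mathrm{eff},k}\triangleq\rho\sum_j\Gamma_{j,k}$ and $\Geff\triangleq\sum_k\Gamma_{\mathrm{eff},k}$.
\end{definition}

\begin{definition}[Index rule]
The agents are given \emph{allowances} $G_{j,k}\ge\Gamma_{j,k}$. With $m=\max\{1,m_{j,k}(t)\}$, set
\begin{align*}
\beta_{j,k}(t)&\triangleq\sqrt{\frac{\ell}{2m}}+\frac{G_{j,k}}{m},\\
U_{j,k}(t)&\triangleq\phi\big(\Pi(\widehat\mu_{j,k}(t)+\beta_{j,k}(t)\one)\big).
\end{align*}
In round $t$, each agent of $P_j$ plays a maximizer of $k\mapsto U_{j,k}(t-1)$, with any tie-breaking rule.
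\end{definition}

The protocol of~\cite[Thm.~1]{shi2026} is the case $G_{j,k}=\Gamma_{\mathrm{eff},k}$, which we call \emph{Shi's radii}. In that case $\sum_{j,k}G_{j,k}=q\Geff$.

\subsection{A Regret Theorem from the Last Round of Each Arm}

\begin{theorem}[Team regret bound]\label{thm:main}
For every $\delta\in(0,1)$, with probability at least $1-\delta$, the index rule has
\begin{equation}\label{eq:main}
\Reg(T)\le L\Big(\sqrt{2qKNT\ell}+2\sum_{j,k}G_{j,k}+KN\Big).
\end{equation}
\end{theorem}

The full proof is in Appendix~\ref{app:main}.

\begin{proof}[Proof sketch]
By optimism, an arm is played only if its gap is at most $2L$ times its radius. Apply this in the last round in which pool $j$ plays arm $k$, and multiply by the number $M$ of its earlier pulls of that arm. Those pulls cost $M\Delta_k\le L\sqrt{2\ell M}+2LG_{j,k}$ in total. The last rounds themselves contain at most $KN$ pulls.
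\end{proof}

\begin{corollary}[Shi's bound without the extra logarithm]\label{cor:shi}
Use Shi's radii, and suppose that either
\begin{enumerate}
\item[(a)] pulls are made one at a time, and each observation enters all estimators before the next pull; or
\item[(b)] the model is (S1) or (S2), and $KN\le T\ell$.
\end{enumerate}
Then, with probability at least $1-\delta$,
\[
\Reg(T)\le 3L\sqrt{KNT\ell}+2L\Geff.
\]
\end{corollary}

\begin{proof}
In case (b), $q=1$ and $KN\le\sqrt{KNT\ell}$. In case (a), the team is a single agent with horizon $NT$, and $\ell$ is unchanged. The last term in the parentheses of \eqref{eq:main} is then $K$. Since $\Reg(T)\le LNT$, it may be replaced by $\min\{K,NT\}\le\sqrt{KNT}$. Finally, $\ell>1$ unless $K=1$, in which case the regret is zero.
\end{proof}

Since $\Geff\le\rho\Gamma$, the corruption term is at most $2LN\Gamma$ under (S1) and $2L\Gamma$ under (S2). These two models hold the same data, so the factor $N$ here comes from the radii alone. With the allowances $G_{j,k}=\Gamma_{j,k}$, the corruption term in \eqref{eq:main} is at most $2L\Gamma$ in all three models.

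\subsection{A Matching Lower Bound}

With Shi's radii, Theorem~\ref{thm:main} and the trivial bound give $\Reg(T)\le L\,B(\Geff)$, where
\[
B(g)\triangleq\min\Big\{NT,\ \sqrt{2qKNT\ell}+2qg+KN\Big\}.
\]

\begin{theorem}[Lower bound]\label{thm:lower}
Fix one of (S1)--(S3) and any $K\ge2$, $N$, $T$, $d$, $L>0$, $\delta\in(0,1)$ and $g\ge0$. Let the index rule use Shi's radii and break ties toward the smallest arm label. There are a scalarization, deterministic rewards and a deterministic adversary for which $\Geff=g$ and
\[
\Reg(T)\ge L\,B(g)/7.
\]
\end{theorem}

The full proof is in Appendix~\ref{app:lower}.

\begin{proof}[Proof sketch]
Let the last arm pay $1$ and the others $1-\eps$. A pool reaches the last arm only after driving every other radius below $\eps$, and each of the $q$ pools must do this for itself.
\end{proof}

\begin{corollary}[Every valid regime is covered]\label{cor:all}
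Fix the model and the parameters as in Theorem~\ref{thm:lower}. Suppose that \eqref{eq:shi} holds with constant $c$ and probability at least $1-\delta$ for all instances, tie-breaking rules and adversaries with $\Geff=g$. Then our bound $L\,B(g)$ is at most $7$ times the right-hand side of \eqref{eq:shi}.
\end{corollary}

\begin{proof}
The run in Theorem~\ref{thm:lower} is deterministic and $\delta<1$, so its regret satisfies \eqref{eq:shi}.
\end{proof}

\subsection{Failure of the Unrestricted Statement}

Theorem~\ref{thm:lower} already contradicts \eqref{eq:shi}. For example, under (S2) with $K=N=T$ and $g=0$, it gives regret of order $LN^2$, while \eqref{eq:shi} allows only $O(LN^{3/2}\sqrt{\ell})$. No choice of tie-breaking rule repairs the statement.

\begin{theorem}[Counterexamples]\label{thm:false}
Let $K=2$, $d=1$, $\phi(x)=x$, $L=1$ and $\Gamma=0$, and fix $\delta\in(0,1/2)$.
\begin{enumerate}
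\item (\emph{Simultaneous play}) If $T=1$, then for every algorithm there is an instance on which $\Reg(T)\ge N/2$ with probability at least $1/2$.
\item (\emph{Private data}) If $T>4\ell$, there is an instance on which the index rule under (S3), with Shi's radii and any tie-breaking, always has $\Reg(T)\ge N\sqrt{T\ell}/8$.
\end{enumerate}
In both cases \eqref{eq:shi} fails for large $N$, whatever the constant $c$.
\end{theorem}

The proof is in Appendix~\ref{app:false}. Part~2 concerns the index rule of~\cite[Thm.~1]{shi2026}. It makes no claim about other ways of using recommendations.

\section{Conclusion}

The regret of cooperative UCB with enlarged radii can be read off from the last round in which each pool plays each arm. This removes both series from the original proof and the extra logarithm from its corruption term. It also accounts for the number of separate data sets and the cost of simultaneous play, which the original statement omits. With these included, the bound is tight to within a factor of $7$ for all three sharing models.

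\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

If $K=1$ or $T=1$, then $\Reg(T)\le LKN$ trivially. So we may assume $\ell\ge\log 8>2$.

\subsection{Step 1: Concentration}

For each pool $j$ and arm $k$, draw in advance an independent tape of $|P_j|T$ i.i.d.\ samples from $\cD_k$. Give each pull of $k$ by pool $j$ the next unused entry as its clean reward, ordering simultaneous pulls by agent label. Arms are chosen without seeing unused entries, so the law of the process is unchanged.

By Hoeffding's inequality~\cite{hoeffding1963}, an average of $m$ i.i.d.\ variables in $[0,1]$ differs from its mean by more than $\sqrt{\ell/(2m)}$ with probability at most $2e^{-\ell}=\delta/(dKNT)$. The tapes have $KNT$ nonempty prefixes in all, each with $d$ coordinates. So with probability at least $1-\delta$ no such deviation occurs, and we work on this event.

Since $\|X_{n,t}-R_{n,t}\|\le\|C_{n,t}\|$, corruption moves an average of $m$ entries of tape $(j,k)$ by at most $G_{j,k}/m$. Hence
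\begin{equation}\label{eq:conc}
\|\widehat\mu_{j,k}(t)-\mu_k\|\le\beta_{j,k}(t)\quad\text{for all }j,k,t.
\end{equation}
This includes unplayed arms, whose radius exceeds $1$.

\subsection{Step 2: Optimism}

By \eqref{eq:conc} and $\mu_k\in[0,1]^d$, at all times
\[
\mu_k\preceq\Pi(\widehat\mu_{j,k}+\beta_{j,k}\one)\preceq\mu_k+2\beta_{j,k}\one.
\]
As $\phi$ is monotone and Lipschitz, $\theta_k\le U_{j,k}\le\theta_k+2L\beta_{j,k}$. If an agent of pool $j$ plays $k$ in round $t$, then $U_{j,k}(t-1)\ge U_{j,k^*}(t-1)\ge\theta_{k^*}$, and so
\begin{equation}\label{eq:gap}
\Delta_k\le 2L\,\beta_{j,k}(t-1).
\end{equation}

\subsection{Step 3: The Last Round}

Let $M_{j,k}$ count the pulls of $k$ by pool $j$ before the last round in which that pool plays $k$, with $M_{j,k}=0$ if it never does. Multiplying \eqref{eq:gap} for that round by $M_{j,k}$ gives
\[
M_{j,k}\Delta_k\le L\sqrt{2\ell M_{j,k}}+2LG_{j,k},
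\]
which is trivial when $M_{j,k}=0$. The last round adds at most $|P_j|$ pulls of $k$, each costing at most $L$. Therefore
\[
\Reg(T)\le L\sum_{j,k}\Big(\sqrt{2\ell M_{j,k}}+2G_{j,k}+|P_j|\Big).
\]
There are $qK$ pairs $(j,k)$ and $\sum_{j,k}M_{j,k}\le NT$, so Cauchy--Schwarz gives $\sum_{j,k}\sqrt{M_{j,k}}\le\sqrt{qKNT}$. Since $\sum_{j,k}|P_j|=KN$, this proves \eqref{eq:main}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Step 1: The Instance}

Let $\phi(x)=Lx_1$ and $\eps\in(0,1]$. Arm $K$ always pays $\one$, and every other arm pays $(1-\eps)\one$. No pull is verified. The adversary sets $C_{1,1}=(g/\rho)\one$ and corrupts nothing else.

Take $G_{j,1}=g$, and $G_{j,k}=0$ for $k>1$. In round~$1$, arm~$1$ has a maximal index and wins ties, so every agent plays it. The corruption thus falls on arm~$1$. Hence these allowances are Shi's radii, and $\Geff=g$.

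If $T=1$, the choice $\eps=1$ gives regret $LNT\ge L\,B(g)$. Assume now that $T\ge2$, so that $\ell>2$.

\subsection{Step 2: Pulls Made Before the Best Arm Is Tried}

All observations are $\succeq(1-\eps)\one$. So an arm $k<K$ has the largest possible index, $L$, whenever it is unplayed or its radius is at least $\eps$. It is then preferred to arm $K$.

Consequently, when pool $j$ first plays $K$, it has already played every $k<K$, and each of these arms has radius below $\eps$. The $N/q$ agents of a pool always choose alike. At that moment, therefore,
\[
m_{j,k}\ge\max\Big\{\frac Nq,\frac{\ell}{2\eps^2}\Big\}\ \text{ for all }k<K,\qquad m_{j,1}\ge\frac g\eps.
\]
A pool that never plays $K$ makes $NT/q$ suboptimal pulls. Each suboptimal pull costs $L\eps$. Summing over the $q$ pools and using $K-1\ge K/2$ gives
\begin{equation}\label{eq:lb}
\frac{\Reg(T)}{L}\ge\min\Big\{\eps NT,\ \max\Big\{\frac{\eps KN}{2},\frac{qK\ell}{4\eps},qg\Big\}\Big\}.
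\end{equation}

\subsection{Step 3: Choice of the Gap}

For $\eps=1$, the right-hand side of \eqref{eq:lb} is at least $\min\{NT,\max\{KN/2,qg\}\}$. For $\eps=\min\{1,\sqrt{qK\ell/(4NT)}\}$, we have $qK\ell/(4\eps)\ge\eps NT$, so it equals $\min\{NT,\frac12\sqrt{qKNT\ell}\}$. The better of the two choices gives $\Reg(T)\ge L\min\{NT,A\}$, where
\[
A\triangleq\max\Big\{\tfrac12\sqrt{qKNT\ell},\ qg,\ \tfrac12KN\Big\}.
\]
Finally,
\[
\sqrt{2qKNT\ell}+2qg+KN\le(2\sqrt2+4)A\le7A,
\]
so $\min\{NT,A\}\ge B(g)/7$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:false}}\label{app:false}

\subsection{Part (1): Simultaneous Play}

Consider the two instances whose arms pay deterministic rewards $(1,0)$ and $(0,1)$. The first-round actions have the same law in both. For any joint action, the two regrets add up to $N$. So in one of the instances the regret is at least $N/2$ with probability at least $1/2>\delta$. The right-hand side of \eqref{eq:shi} is $c\sqrt{2N\log(4N/\delta)}=o(N)$.

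\subsection{Part (2): Private Data}

Since $\ell>\log(4T)$, the condition $T>4\ell$ gives $T>4$, hence $\ell>2$ and $T>8$. Let arm~$1$ always pay $\eps\triangleq\sqrt{\ell/T}<1/2$, and let arm~$2$ always pay $0$. All allowances are zero.

Suppose that some agent pulls arm~$2$ fewer than $T/8$ times. Just before its last pull of arm~$1$, it has more than $7T/8-1\ge T/2$ samples of that arm. The index of arm~$1$ is then at most $\eps+\sqrt{\ell/T}=2\eps$. The radius of arm~$2$ exceeds $\sqrt{4\ell/T}=2\eps$, and $2\eps<1$, so the index of arm~$2$ exceeds $2\eps$. This contradicts the choice of arm~$1$.

Every agent therefore pulls arm~$2$ at least $T/8$ times, and
\[
\Reg(T)\ge N\eps T/8=N\sqrt{T\ell}/8.
\]
This exceeds $c\sqrt{2NT\ell}$, the right-hand side of \eqref{eq:shi}, as soon as $N>128c^2$.\hfill$\square$

\end{document}
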